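\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\title{Sorting and Internal no-Regret with Partial Monitoring\\ in Quasi-Polynomially Many Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{hypo}{Assumption}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with partial monitoring, a player who responds to calibrated forecasts of the signals has no internal regret, for any regular evaluation function. This is slow: when signals are numerous and the precision is high, calibration takes exponentially many stages. We show that calibration can be avoided. Under the same regularity assumption, we construct internally consistent strategies whose regret is small after a number of stages quasi-polynomial in the number of signals and in the precision. The bound is exponential only in the number of distinct responses that the player needs, and we prove that an exponential dependence on a power of this number is unavoidable.

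The construction rests on a combinatorial result: almost all of any sequence of letters can be sorted, online, into long words whose colors are announced together with their first letter.
\end{abstract}

\section*{Introduction}

Internal regret and calibration both judge a player on the groups of stages where he behaved in the same way. Calibration, due to Dawid~\cite{Dawid}, asks that the average outcome on each group be close to the forecast made there. Internal consistency, due to Foster and Vohra~\cite{FV97}, asks only that the action played be a good response to this average. With partial monitoring, a framework in which regret was defined by Rustichini~\cite{Rustichini}, the outcome is a \textsl{flag}: a law over the set $S$ of signals for each action in the set $I$. Lehrer and Solan~\cite{LehrerSolan} extended internal regret to this framework. The main theorem of Perchet~\cite{Perchet10} provides internally consistent strategies for every regular function $G$ that evaluates mixed actions against flags. They are obtained by responding to calibrated forecasts of the flags.

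\medskip

Sharper results have since been obtained for particular evaluations. For the worst case payoff of a finite game, whose best response areas are unions of polytopes, Perchet~\cite{Perchet11} reached the optimal rate $n^{-1/3}$, with constants that depend on this decomposition. See also Mannor, Perchet and Stoltz~\cite{MPS}, Kwon and Perchet~\cite{KwonPerchet} and, for external regret, Lattimore~\cite{Lattimore}. When payoffs are linear in the outcome, these areas are convex and much less than calibration is needed (Roth and Shi~\cite{RothShi}, Rivkin et al.~\cite{Rivkin}). For a general $G$ they have no structure, and an action that is optimal on two groups of stages may be bad on their union. Noarov and Roth~\cite{NoarovRoth} study the same obstacle for the calibration of nonlinear statistics.

To our knowledge, the best bounds available for a general $G$ are therefore those of calibration. For a precision $\delta$ on flags, grid methods (Foster and Vohra~\cite{FV98}, Mannor and Stoltz~\cite{MannorStoltz}) take $\delta^{-O(|I||S|)}$ stages. Following Peng~\cite{Peng} and Fishelson, Golowich, Mohri and Schneider~\cite{FGMS}, Fishelson and Mohri~\cite{FishelsonMohri} obtained the dimension-free bound $\exp(O(1/\delta))$ in a Euclidean ball. Tang~\cite{Tang} proved that it is optimal in high dimension. So one has to pay exponentially either for the signals or for the precision, and no better calibration algorithm can remove this alternative.

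\medskip

Our main result, Theorem~\ref{main}, is that the alternative does not apply to internal regret. Under the assumption of~\cite{Perchet10}, we construct internally consistent strategies whose regret, summed over all groups, is small after
\[(q|S|K)^{O(q\log^3K)}\]
stages. Here $K$ is $|I|$ divided by the product of the accuracy parameters, and $q$ is the number of distinct mixed actions needed to respond to all flags. For instance, let $I$ be fixed and let $G$ be 1-Lipschitz and linear in the mixed action, its dependence on the flag being otherwise arbitrary. Then regret $\varepsilon$ is reached in $(|S|/\varepsilon)^{O(\log^3(1/\varepsilon))}$ stages, instead of $\min\{\varepsilon^{-O(|S|)},\mathrm{poly}(|S|)\,e^{O(1/\varepsilon)}\}$. The player does not try to predict the average flag of a group. He predicts a response to it, then selects the stages of the group so as to be right.

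Section~\ref{sectionfull} isolates this selection in a combinatorial game with full monitoring. Section~\ref{sectionpartial} transfers it to partial monitoring. In section~\ref{sectionback} we apply the theorem to Lipschitz evaluations and to continuous signals, and we show that $\exp(\Omega(q^{1/3}))$ stages can be necessary, even with two actions. Throughout, norms are Euclidean, logarithms are natural, and $C$ is an absolute constant that may change from one statement to another.

\section{Full monitoring case: from no-regret to sorting}\label{sectionfull}

\subsection{Sorting}

Let $A$ be a finite alphabet, $Q$ a set of $q$ colors and $m=2^J$ with $J\geq1$. Let $\chi:A^m\to Q$ be an arbitrary coloring of the words of length $m$. At stage $t$, Nature shows a letter $a_t\in A$ to Player~1. He either appends it to a box that holds fewer than $m$ letters, or puts it in a new box. A new box receives a color at once, and this color is never changed.

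\begin{definition}
A box is correct if it holds a word $w$ of length $m$ and its color is $\chi(w)$. A sorter with horizon $T$ and waste $\theta$ is a deterministic strategy of Player~1 such that, after any sequence of $T$ letters, at most $\theta T$ of them lie outside correct boxes.
\end{definition}

Filling each box with copies of a single letter gives a sorter with horizon $\lceil m|A|/\theta\rceil$. This is the analogue of a grid method. The following theorem depends on $A$ only through $\log|A|$.

\begin{theorem}\label{sorting}
Let $\theta\in(0,1/2]$, $H=\lceil 8q\log(mJ/\theta)\rceil$ and $P=\lceil qm\log(e|A|/\theta)\rceil$. There exists a sorter with waste $\theta$ and horizon $T=P^{12HJ^2}$.
\end{theorem}

The idea is easiest to see when $m=2$. A box opened with the letter $a$ and the color $c$ waits for a letter $a'$ such that $\chi(aa')=c$. Player~1 forecasts the future letters on $H$ time scales. He chooses a color that these forecasts give, on average, with probability of order $1/q$. The scales turn out to behave like independent trials, so only a proportion $e^{-\Omega(H/q)}$ of the boxes waits forever. Longer words are built by doubling, and the role of the future letter is then played by a future promise to deliver half a word.

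We shall use the parameters
\[R=P^{12}-1,\qquad b=P^{12J},\qquad\mbox{so that}\quad T=b^{HJ}.\]
Since $P\geq4$, $J\leq P$ and $H\leq 9P$, one has $\log T\leq108P^4$, and therefore
\begin{equation}\label{eqR}
2q^2\log\big(qT|A|^m\big)\leq 220P^6<R.
\end{equation}

\subsection{Questions, experts and juries}

For $0\leq j\leq J$, a \textsl{question} of level $j$ is a mapping $\kappa:A^{2^j}\to Q$. If $\kappa$ has level $j+1$ and $u\in A^{2^j}$, we write $\kappa_u$ for the question $u'\mapsto\kappa(uu')$, of level $j$.

We define inductively finite sets $Y_j$ of \textsl{experts}. An expert $y\in Y_j$ gives an answer $y(\kappa)\in Q$ to every question of level $j$.
\begin{enumerate}
\item[i)] $Y_0=A$, and the answer of $a$ to $\kappa$ is $\kappa(a)$.
\item[ii)] A \textsl{jury} of level $j$ is an element $v$ of $Y_j^R$. Its answer $v(\kappa)$ is the most frequent answer of its members, ties being broken by a fixed order on $Q$. For $\kappa$ of level $j+1$, we write $\kappa^v$ for the question $u\mapsto v(\kappa_u)$, of level $j$.
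\item[iii)] $Y_{j+1}=Y_j\times Y_j^R$, and the answer of $(y,v)$ to $\kappa$ is $y(\kappa^v)$.
\end{enumerate}
In words, the jury names a color for each possible first half of the word, and $y$ answers the resulting question about first halves.

Since $\log|Y_j|=P^{12j}\log|A|$ and $P^{12}\geq512P^3$,
\begin{equation}\label{eqb}
b\geq512q^2\max\{1,\log|Y_j|\},\quad\forall j<J.
\end{equation}

\begin{lemma}\label{jury}
Let $\pi\in\Delta(Y_j)$ and let $\mathcal F$ be a set of at most $T|A|^m$ questions of level $j$. There exists a jury $v$ such that
\[\pi\{y\in Y_j:\ y(\kappa)=v(\kappa)\}\geq\frac1{2q},\quad\forall\kappa\in\mathcal F.\]
\end{lemma}
\textbf{Proof: } Draw the members of $v$ independently with law $\pi$. The color $v(\kappa)$ gets at least $R/q$ votes. By Hoeffding's inequality~\cite{Hoeffding}, a given color of probability less than $1/(2q)$ gets that many votes with probability at most $e^{-R/(2q^2)}$. There are at most $qT|A|^m$ pairs of a question and a color, so (\ref{eqR}) gives the result. $\hfill\Box$

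\subsection{From experts to a sorter}

A \textsl{task} of level $j$ belongs to a box and is described by a question $\kappa$ of level $j$ and a color $c$. Its aim is to collect a word $w$ such that $\kappa(w)=c$. Distinct tasks may have the same description.

At each stage, Player~1 has juries $v_0,\dots,v_{J-1}$, whose choice is given below. Together with the current letter $a_t$, they define the \textsl{experts of the stage}
\[y_0=a_t,\qquad y_{j+1}=(y_j,v_j).\]
A task $(\kappa,c)$ of level $j$ may be launched at this stage only if $y_j(\kappa)=c$. It then proceeds as follows.
\begin{itemize}
\item A task of level $0$ appends $a_t$ to its box and is complete. Note that $\kappa(a_t)=c$.
\item A task $(\kappa,c)$ of level $j+1$ immediately launches its \textsl{first half} $(\kappa^{v_j},c)$. This is allowed, since $y_j(\kappa^{v_j})=y_{j+1}(\kappa)=c$. When the first half is complete, with a word $u$, the \textsl{second half} $(\kappa_u,c)$ enters a waiting list, called queue $j$. When the second half has been launched and is complete, with a word $u'$, the task is complete with the word $uu'$. Again $\kappa(uu')=c$.
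\end{itemize}

A \textsl{block of rank $r$} is a set of stages of the form $\{sb^r+1,\dots,(s+1)b^r\}$. For each $j<J$, Player~1 keeps $H$ probabilities $\pi_j^1,\dots,\pi_j^H$ over $Y_j$. They are defined in section~\ref{sectionqueues}; for now we only need that they are constant on each block of rank $jH$. One stage of the sorter consists of three steps.

\begin{enumerate}
\item[1)] \textsl{Choice of the juries.} Set $\mathcal K_J=\{\chi\}$. For $j=J-1,\dots,0$, let $v_j$ be given by Lemma~\ref{jury} with
\[\pi=\frac1H\sum_{k=1}^H\pi_j^k,\qquad\mathcal F=\big\{\kappa_u:\ \kappa\in\mathcal K_{j+1},\ u\in A^{2^j}\big\},\]
and let $\mathcal K_j$ consist of the questions $\kappa^{v_j}$, $\kappa\in\mathcal K_{j+1}$, and of the questions of the tasks in queue $j$.
\item[2)] \textsl{Use of the letter.} Find the smallest $j$ such that queue $j$ contains a task that may be launched. Remove one such task from the queue and launch it. If there is no such $j$, open a box of color $c=y_J(\chi)$ and launch the task $(\chi,c)$ in it.
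\item[3)] \textsl{Deletion.} For each $j<J$, if the stage ends a block of rank $(j+1)H$, delete all the tasks of queue $j$. Their boxes are abandoned.
\end{enumerate}

At most one task enters a queue at each stage. Hence $|\mathcal K_j|\leq T$, and Lemma~\ref{jury} does apply in step~1. By construction, the question of any task of level $j$ launched at step~2 belongs to $\mathcal K_j$.

Whenever a box receives a letter, completions propagate upwards until they reach either a first half or the task of level $J$. So a box that is neither correct nor abandoned always has exactly one task in a queue. All queues are emptied at stage $T$. The number of incorrect boxes is therefore the number of deleted tasks.

For a task $\omega=(\kappa,c)$ that enters queue $j$, define
\[p_k(\omega)=\pi_j^k\{y\in Y_j:\ y(\kappa)=c\},\quad 1\leq k\leq H,\]
where $\pi_j^k$ is taken at the stage of entry.

\begin{lemma}\label{properties}
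For every $j<J$:
\begin{enumerate}
\item[i)] a task enters queue $j$ in the same block of rank $jH$ in which its parent, of level $j+1$, was launched;
\item[ii)] every task $\omega$ that enters queue $j$ satisfies $\sum_kp_k(\omega)\geq H/(2q)$;
\item[iii)] if a task of level $j+1$ is launched at some stage, then $y_j(\kappa)\neq c$ for every task $(\kappa,c)$ that was in queue $j$ at the beginning of this stage.
\end{enumerate}
\end{lemma}
\textbf{Proof: } i) The first half of the parent has level $j$ and is launched with it. If it is not complete at the end of the block, then its box is either abandoned or has a task in a queue $j'<j$. All these queues are emptied at that time, so the first half is never completed.

ii) Let $(\kappa,c)$ be the parent, $v_j$ the jury of the stage where it was launched, and $u$ the word collected by its first half. Then $\omega=(\kappa_u,c)$ and $v_j(\kappa_u)=\kappa^{v_j}(u)=c$. At that stage $\kappa_u$ belonged to $\mathcal F$ and, by i), the $\pi_j^k$ have not changed since. The claim follows from the choice of $v_j$.

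iii) Otherwise step~2 would have selected a queue $j'\leq j$, and only tasks of level at most $j$ would have been launched. $\hfill\Box$

\subsection{From no-regret to short queues}\label{sectionqueues}

We use the exponential weight algorithm, see Cesa-Bianchi and Lugosi~\cite{CBL}, Theorem~2.2. Given a finite set $Y$, an integer $b$ and $M>0$, it outputs probabilities $\pi_1,\dots,\pi_b$ over $Y$. Each $\pi_s$ is a deterministic function of the previous gains $g_1,\dots,g_{s-1}\in\mathbb R^Y$. Whenever all gains lie in $[0,M]$,
\begin{equation}\label{hedge}
\max_{y\in Y}\sum_{s=1}^bg_s(y)\leq\sum_{s=1}^b\langle\pi_s,g_s\rangle+M\sqrt{\frac{b\log|Y|}2}.
\end{equation}

Fix $j<J$. For $0\leq k\leq H$, call \textsl{$k$-block} a block of rank $jH+k$. For a $k$-block $B$, let $\Omega(B)$ be the set of tasks that entered queue $j$ during $B$ and are still there at its last stage, just before step~3. Define
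\[Z(B)=\sum_{\omega\in\Omega(B)}\ \prod_{i=k+1}^H\Big(1-\frac{p_i(\omega)}2\Big),\qquad
z_k=b^{jH+k}\,e^{-H/(4q)}\Big(1+\frac1{8q}\Big)^k.\]

For $k\geq1$, each $k$-block is the union of $b$ consecutive $(k-1)$-blocks $B_1,\dots,B_b$. Player~1 runs on it a new copy of the exponential weight algorithm, with $Y=Y_j$ and $M=2z_{k-1}$. Its $s$-th output is the value of $\pi_j^k$ throughout $B_s$. At the end of $B_s$ it receives the gain
\[g_s(y)=\sum_{\omega=(\kappa,c)\in\Omega(B_s)}\Big(1-\frac{\mathbf 1\{y(\kappa)=c\}}2\Big)\prod_{i=k+1}^H\Big(1-\frac{p_i(\omega)}2\Big).\]
In words, weight moves towards the experts that would leave many tasks waiting. This completes the definition of the sorter.

\begin{lemma}\label{queues}
For every $0\leq k\leq H$ and every $k$-block $B$, $Z(B)\leq z_k$.
\end{lemma}
\textbf{Proof: } At most $b^{jH}$ tasks enter the queue during a $0$-block. By Lemma~\ref{properties}~ii), each of them contributes at most $e^{-H/(4q)}$. This proves the case $k=0$.

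Let $k\geq1$ and assume the result for $k-1$. The tasks of $\Omega(B_s)$ entered the queue while $\pi_j^k$ was equal to the $s$-th output, so the average of $g_s$ under this output is exactly $Z(B_s)\leq z_{k-1}$. Moreover $1-p_k(\omega)/2\geq1/2$, hence
\begin{equation}\label{range}
0\leq g_s(y)\leq\sum_{\omega\in\Omega(B_s)}\ \prod_{i=k+1}^H\Big(1-\frac{p_i(\omega)}2\Big)\leq2z_{k-1}.
\end{equation}
Thus (\ref{hedge}) applies.

If no task of level $j+1$ is launched during $B$, then $\Omega(B)$ is empty by Lemma~\ref{properties}~i). Otherwise, consider the last stage of $B$ at which one is launched. Let $B_{s^*}$ contain this stage and let $y^*$ be its expert of level $j$. By Lemma~\ref{properties}~i), no task enters queue $j$ during $B_s$ if $s>s^*$. A task $(\kappa,c)$ of $\Omega(B)$ that entered during $B_s$, with $s<s^*$, belongs to $\Omega(B_s)$ and satisfies $y^*(\kappa)\neq c$ by Lemma~\ref{properties}~iii). It therefore contributes the same amount to $Z(B)$ and to $g_s(y^*)$. The tasks that entered during $B_{s^*}$ contribute at most $2z_{k-1}$, by (\ref{range}). So
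\[Z(B)\leq\sum_{s=1}^bg_s(y^*)+2z_{k-1}\leq bz_{k-1}\bigg(1+\sqrt{\frac{2\log|Y_j|}b}+\frac2b\bigg)\leq z_k,\]
where the last inequality comes from (\ref{eqb}). $\hfill\Box$

\medskip

\textbf{Proof of Theorem \ref{sorting}:} The number of tasks deleted from queue $j$ at the end of an $H$-block $B$ is $|\Omega(B)|=Z(B)\leq|B|\,e^{-H/(8q)}$. Summing over these blocks and over $j$, at most $JTe^{-H/(8q)}$ boxes are incorrect. They hold at most $mJTe^{-H/(8q)}\leq\theta T$ letters. $\hfill\Box$

\subsection{Remarks on the sorter}

\begin{itemize}
\item[a)] Running no-regret algorithms on nested blocks is the idea of Dagan, Daskalakis, Fishelson and Golowich~\cite{DDFG} and of Peng and Rubinstein~\cite{PengRubinstein}. In their analysis the scales are averaged, which leaves an error of order $1/H$. In Lemma~\ref{queues} they are multiplied, because a task needs to succeed on one scale only. The error is then exponentially small in $H/q$.
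\item[b)] When $m=2$ and the color of a word is the order of its two letters, the game is close to the sign preservation game of Qiao and Valiant~\cite{QiaoValiant}, see also Dagan et al.~\cite{Barrier}.
\item[c)] The composition $(y,v)$ imitates the product of ultrafilters, or the compound simple games of Shapley~\cite{Shapley}. Its advantage is that the threshold $1/(2q)$ does not deteriorate from one level to the next. Replacing a probability by a small sample, as in Lipton and Young~\cite{LiptonYoung}, is what keeps $\log|Y_j|$ quasi-polynomial.
\end{itemize}

\section{Partial monitoring case: from sorting to internal no-regret}\label{sectionpartial}

\subsection{Internal regret}

The framework is that of~\cite{Perchet10}, section~2.2. The sets $I$ and $S$ are finite, with $|I|\geq2$. Player~1 fixes a family $\{x(l)\in\Delta(I),\,l\in L\}$. At stage $n$ he chooses a \textsl{type} $l_n\in L$, possibly at random, while Player~2 chooses a flag $\mu_n\in\Delta(S)^I$. The action $i_n$ is drawn with law $x(l_n)$, and then the signal $s_n$ with law $\mu_n^{i_n}$. Both players observe $i_n$ and $s_n$, but Player~1 never observes $\mu_n$.

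We denote by $N_n(l)$ the set of stages of type $l$ up to $n$, and by $\overline\mu_n(l)$ and $\overline\imath_n(l)$ the average flag and the empirical distribution of actions on this set. The evaluation function $G:\Delta(I)\times\Delta(S)^I\to\mathbb R$ is taken bounded, and normalized to have values in $[0,1]$.

\begin{definition}[Lehrer and Solan~\cite{LehrerSolan}, Perchet~\cite{Perchet10}]
The internal regret of type $l$ is
\[\mathcal R_n(l)=\sup_{x\in\Delta(I)}G\big(x,\overline\mu_n(l)\big)-G\big(\overline\imath_n(l),\overline\mu_n(l)\big).\]
A strategy $\sigma$ with $L$ finite is $(L,\varepsilon)$-internally consistent if, for every strategy $\tau$ of Player~2 and every $l\in L$,
\[\limsup_{n\to\infty}\frac{|N_n(l)|}n\big(\mathcal R_n(l)-\varepsilon\big)\leq0,\quad\mathbb P_{\sigma,\tau}\mbox{-as}.\]
\end{definition}

At a given stage, each of these terms could be made small just by using many types. So we measure the speed of convergence with the sums, over the types already used,
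\[\mathcal R_n=\sum_l\frac{|N_n(l)|}n\,\mathcal R_n(l)\qquad\mbox{and}\qquad\mathcal E_n=\sum_l\frac{|N_n(l)|}n\big(\mathcal R_n(l)-\varepsilon\big)^+.\]
One has $\mathcal R_n\leq\varepsilon+\mathcal E_n$, and consistency means that $\mathcal E_n$ goes to zero almost surely.

\begin{hypo}\label{regular}
For every $\varepsilon>0$, there exist $\eta,\delta\in(0,1]$, a finite set $X\subset\Delta(I)$ and a mapping $\xi:\Delta(S)^I\to X$ such that, for all flags $\mu,\mu'$ and all $x\in\Delta(I)$,
\[\|x-\xi(\mu)\|\leq2\eta\ \mbox{ and }\ \|\mu'-\mu\|\leq\delta\quad\Longrightarrow\quad G(x,\mu')\geq\sup_{z\in\Delta(I)}G(z,\mu')-\varepsilon.\]
\end{hypo}

This is a rewriting of Assumption~1 of~\cite{Perchet10}. There, the flags are covered by finitely many balls of radius $\delta$, each with a mixed action whose $2\eta$-neighborhood consists of $\varepsilon$-best responses on the ball of doubled radius. One takes for $\xi(\mu)$ the mixed action of a ball containing $\mu$. We call $q=|X|$ the \textsl{number of responses}. It is typically much smaller than the number of balls, since many balls share the same mixed action.

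The theorem that we improve is the following. Its second part is the uniform estimate that ends its proof.

\begin{theorem}[Perchet~\cite{Perchet10}, Theorem 2.6]\label{old}
Under Assumption~\ref{regular}, for every $\varepsilon>0$ there exists an $(L,\varepsilon)$-internally consistent strategy $\sigma$. Moreover, for every $\theta>0$ there exists $N$ such that, for every strategy $\tau$,
\begin{equation}\label{uniform}
\mathbb P_{\sigma,\tau}\big(\forall n\geq N,\ \mathcal E_n\leq\theta\big)\geq1-\theta.
\end{equation}
\end{theorem}

\begin{theorem}\label{main}
Under Assumption~\ref{regular}, let $\eta$, $\delta$ and $q$ be associated with $\varepsilon>0$. For every $\theta\in(0,1/2]$, there exists an $(L,\varepsilon)$-internally consistent strategy that satisfies (\ref{uniform}), for every $\tau$, with
\[N\leq\big(q|S|K\big)^{Cq\log^3K},\qquad\mbox{where}\quad K=\frac{|I|}{\eta\delta\theta}.\]
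The mixed actions $x(l)$ can be taken pairwise distinct.
\end{theorem}

Here is the plan of the proof. Letters are the points of a fine grid of flags, the color of a word is the response to its average, and every box is a type. The mixed action of a type must be fixed when it is first used, which is why colors must be announced in advance.

The remaining difficulty is that the sorter needs the letter before it picks a box, whereas the flag is never seen. So Player~1 produces the letters himself, at random. He does so in such a way that, in most boxes, their average agrees with the average flag.

\subsection{From sorting to consistency}

\begin{proposition}\label{period}
With the notation of Theorem~\ref{main}, there exist $T\leq(q|S|K)^{Cq\log^3K}$ and a strategy for $T$ stages, with $qT$ types, such that for every $\tau$
\[\mathbb E_{\sigma,\tau}\Big[\sum_l|N_T(l)|\,\mathbf 1\{\mathcal R_T(l)>\varepsilon\}\Big]\leq2\theta T.\]
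This holds even if Player~2 observes the entire past.
\end{proposition}
\textbf{Proof: } Let $\gamma=\eta/(4|I|)$ and let $m$ be the smallest power of two with $m\geq19/(\theta\gamma^2\delta^2)$, so that $m\leq608K^2$. Let $A\subset\Delta(S)^I$ be a $1/m$-grid of $\Delta(S)^I$. By the usual volume bound, it can be chosen with $\log|A|\leq|I||S|\log(3m|I|)$. Take $Q=X$ and
\[\chi(a_1\dots a_m)=\xi\Big(\frac{a_1+\dots+a_m}m\Big).\]
Consider the sorter of Theorem~\ref{sorting}. Here $J=O(\log K)$, $H=O(q\log K)$ and $P\leq q|S|K^{O(1)}$, so its horizon $T$ is as announced.

A type is a pair $l=(r,c)$, where $r\leq T$ is the number of a box and $c\in X$ is its color. Let $x(l)$ be any mixed action within distance $\eta$ of $c$ whose coordinates are all at least $\gamma$. If $\mathbf u$ is uniform over $I$, every mixed action close enough to $(1-\eta/2)c+(\eta/2)\mathbf u$ is suitable. So the $x(l)$ can be chosen pairwise distinct, and outside any given finite set.

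As in~\cite{Perchet10}, we estimate the flag by
\[\widehat s_t=\bigg(\frac{\mathbf 1\{i_t=i,\,s_t=s\}}{x(l_t)[i]}\bigg)_{i\in I,\,s\in S}.\]
Its norm is at most $1/\gamma$. Given the past and the choices made at stage $t$ before $i_t$ is drawn, its expectation is $\mu_t$. With $a_t$ the letter given to the sorter at stage $t$, define
\[U_t(l)=\sum_{t'\in N_t(l)}\big(\widehat s_{t'}-a_{t'}\big).\]
Each term has norm at most $2/\gamma$ and a type is used at most $m$ times, so $\|U_t(l)\|\leq2m/\gamma$.

\medskip

At stage $t$, denote by $l[a]$ the type of the box, old or new, in which the sorter would put the letter $a$. For every flag $\mu$, a closest letter $a$ satisfies $\langle U_{t-1}(l[a]),\mu-a\rangle\leq2/\gamma$. By the minmax theorem, there exists $\phi_t\in\Delta(A)$ such that
\begin{equation}\label{blackwell}
\sum_{a\in A}\phi_t(a)\big\langle U_{t-1}(l[a]),\mu-a\big\rangle\leq\frac2\gamma,\quad\forall\mu\in\Delta(S)^I.
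\end{equation}
This is a condition of Blackwell's type~\cite{Blackwell}, as in the forecast hedging of Foster and Hart~\cite{FosterHart}. Player~1 draws $a_t$ with law $\phi_t$, gives it to the sorter and plays the type $l_t=l[a_t]$.

\medskip

Given the past, $a_t$ and $\mu_t$ are independent. So (\ref{blackwell}) shows that $\sum_l\|U_t(l)\|^2$ increases in expectation by at most $4/\gamma+4/\gamma^2\leq8/\gamma^2$ at each stage. On the other hand, the orthogonality of martingale differences gives
\[\mathbb E\sum_l\Big\|\sum_{t\in N_T(l)}(\widehat s_t-\mu_t)\Big\|^2\leq\frac T{\gamma^2}\quad\mbox{and}\quad\mathbb E\sum_l|N_T(l)|^2\big\|\overline\imath_T(l)-x(l)\big\|^2\leq T.\]
If $\overline a_T(l)$ is the average letter of type $l$, we deduce that
\[\mathbb E\sum_l|N_T(l)|^2\big\|\overline\mu_T(l)-\overline a_T(l)\big\|^2\leq\frac{18T}{\gamma^2}.\]

Say that $l=(r,c)$ is \textsl{good} if its box is correct, $\|\overline\mu_T(l)-\overline a_T(l)\|\leq\delta$ and $\|\overline\imath_T(l)-x(l)\|\leq\eta$. In this case $c=\xi(\overline a_T(l))$ and $\|\overline\imath_T(l)-c\|\leq2\eta$, hence $\mathcal R_T(l)\leq\varepsilon$ by Assumption~\ref{regular}.

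Whatever the letters, at most $\theta T$ stages belong to incorrect boxes. A correct box has exactly $m$ stages. By Markov's inequality, the expected number of stages whose type is not good is thus at most
\[\theta T+\frac{18T}{\gamma^2\delta^2m}+\frac T{\eta^2m}\leq2\theta T.\]
$\hfill\Box$

\medskip

\textbf{Proof of Theorem \ref{main}:} Apply Proposition~\ref{period} with $\theta/8$ in place of $\theta$. Repeat its strategy on successive periods of $T$ stages, with new types in each period. Let $\beta_r\in[0,1]$ be the proportion of stages of period $r$ whose type ends this period with a regret larger than $\varepsilon$. Its conditional expectation given the previous periods is at most $\theta/4$. Let $r_0=\lceil200\,\theta^{-3}\rceil$. By Azuma's inequality~\cite{Azuma}, the event
\begin{equation}\label{event}
\beta_1+\dots+\beta_r\leq\frac{r\theta}2\quad\mbox{for every period }r\geq r_0
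\end{equation}
fails with probability at most $\sum_{r\geq r_0}e^{-r\theta^2/32}\leq\theta/2$. Set $N=r_0T$, which satisfies the announced bound. On the event (\ref{event}), and as long as these periods go on, $n\mathcal E_n\leq\theta n/2+T\leq\theta n$ for all $n\geq N$.

\medskip

It remains to make $L$ finite. Let $N_0$ be given by Theorem~\ref{old} for $\theta/2$, and let $n_1\geq\max\{N,2N_0/\theta\}$ be a multiple of $T$. After stage $n_1$, Player~1 switches for good to the strategy of Theorem~\ref{old}, with its own types; their mixed actions are distinct without loss of generality, as noted in~\cite{Perchet10}. The frequencies of the earlier types then go to zero, so the whole strategy is $(L,\varepsilon)$-internally consistent. Outside another event of probability at most $\theta/2$, for every $n>n_1$,
\[n\mathcal E_n\leq\frac{\theta n_1}2+\max\Big\{N_0,\frac{\theta(n-n_1)}2\Big\}\leq\theta n.\]
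$\hfill\Box$

\begin{remark}
No strategy that calibrates the flags to precision $\delta$ can achieve such a bound. Tang~\cite{Tang}, Theorem~1.2, proves that calibration to precision $\alpha$ in the unit ball of dimension at least $C\alpha^{-5}$ takes $\Theta(e^{\pi/\alpha})$ stages. Since $\Delta(S)$ contains a ball of dimension $|S|-1$ and radius $1/|S|$, precision $\delta=|S|^{-2}$ takes $\exp(\Omega(|S|^{1/5}))$ stages, even if flags are observed. For the same $\delta$, with $|I|$ and $q$ fixed and $\eta,\theta\geq\delta$, Theorem~\ref{main} gives $\exp(O(\log^4|S|))$. There is no contradiction, because $\overline a_T(l)$ is known only when the box is full.
\end{remark}

\section{Back to evaluation functions}\label{sectionback}

\subsection{Lipschitz evaluations}

\begin{lemma}\label{lipschitz}
Let $\varepsilon\leq1$ and assume that, for some $\lambda_1,\lambda_2\geq1$,
\[|G(x,\mu)-G(x',\mu')|\leq\lambda_1\|x-x'\|+\lambda_2\|\mu-\mu'\|.\]
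Then Assumption~\ref{regular} holds with $\eta=\varepsilon/(8\lambda_1)$, $\delta=\varepsilon/(8\lambda_2)$ and $q\leq(5\lambda_1/\varepsilon)^{|I|-1}$. If every $G(\cdot,\mu)$ is quasi-convex, one can take $q=|I|$.
\end{lemma}
\textbf{Proof: } Let $X$ be an $\varepsilon/(2\lambda_1)$-grid of $\Delta(I)$ or, in the quasi-convex case, the set of pure actions. It contains an $\varepsilon/2$-best response $\xi(\mu)$ to each flag $\mu$. For $x$ and $\mu'$ as in Assumption~\ref{regular}, the loss is at most $\varepsilon/2+2\eta\lambda_1+2\delta\lambda_2=\varepsilon$. $\hfill\Box$

\medskip

Theorem~\ref{main}, applied with $\varepsilon/2$ in place of both $\varepsilon$ and $\theta$, now gives:

\begin{corollary}\label{corlip}
Let $G$ be as in Lemma~\ref{lipschitz}, $\varepsilon\leq1/2$ and $\Lambda=\lambda_1\lambda_2|I|/\varepsilon$. Player~1 has an $(L,\varepsilon)$-internally consistent strategy such that, for every $\tau$ and with probability at least $1-\varepsilon$, $\mathcal R_n\leq\varepsilon$ for all
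\[n\geq\big(q|S|\Lambda\big)^{Cq\log^3\Lambda}.\]
Here $q=|I|$ if $G$ is quasi-convex in $x$, and $q\leq(10\lambda_1/\varepsilon)^{|I|-1}$ in general.
\end{corollary}

The first case contains every $G(x,\mu)=\sum_ix[i]\,g_i(\mu)$ with Lipschitz $g_i$. It also contains the optimistic evaluation $O$ of~\cite{Perchet10}, the best payoff compatible with a flag. The worst case evaluation $W$ of a finite game is concave in $x$ and falls under the second case, with $\lambda_1=\sqrt{|I|}$. Its constant $\lambda_2$ is large when signals are only weakly informative. In both cases $q$ is independent of the signals, and the bound is quasi-polynomial in $|S|$ and $\lambda_2$.

\subsection{Continuous signals}

Suppose now that signals belong to $[0,1]^d$, so that a flag is a family of $|I|$ probability measures on this cube. Reaching accuracy $\varepsilon$ requires distinguishing a power of $1/\varepsilon$ signals, and the calibration bounds recalled in the introduction only give a power of $1/\log n$ as a rate. Sorting beats every such power. Since we let $\varepsilon$ go to zero, we allow countably many types.

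\begin{corollary}\label{corcont}
Let $G$ be quasi-convex and Lipschitz in $x$, and Lipschitz in each component of $\mu$ for the Wasserstein distance $W_1$. There exist $\alpha>0$ and a strategy $\sigma$ such that, for every $\tau$,
\[\mathcal R_n=O\Big(\exp\big(-\alpha(\log n)^{1/4}\big)\Big),\quad\mathbb P_{\sigma,\tau}\mbox{-as}.\]
\end{corollary}
\textbf{Proof: } Constants may depend here on $|I|$, $d$ and $G$. For $\varepsilon\leq1/2$, round the signals to an $\varepsilon$-grid $S_\varepsilon$ of the cube, with $O(\varepsilon^{-d})$ points. Rounding commutes with averaging and moves a law by at most $\varepsilon$, so it changes each $\mathcal R_n(l)$ by $O(\varepsilon)$. On $\Delta(S_\varepsilon)$, $W_1$ is at most $\sqrt{d|S_\varepsilon|}$ times the Euclidean distance. Lemma~\ref{lipschitz} and Proposition~\ref{period}, with $\theta=\varepsilon$, therefore give a period of length at most $\exp(C_1\log^4(1/\varepsilon))$ whose expected regret per stage is $O(\varepsilon)$.

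Play successive periods, with new types, using in the $r$-th one
\[\varepsilon_r=\min\bigg\{\frac12,\ \exp\Big(-\Big(\frac{\log r}{4C_1}\Big)^{1/4}\Big)\bigg\}.\]
Its length is $O(r^{1/4})$. By Azuma's inequality and the Borel-Cantelli lemma, almost surely the cumulative regret of the first $r$ periods exceeds the sum of its conditional expectations by $O(r^{4/5})$. At stage $n$, at most $n$ periods have begun. The current one and those of index at most $\sqrt n$ occupy $O(n^{5/8})$ stages. Hence $\mathcal R_n=O(\varepsilon_{\lceil\sqrt n\rceil}+n^{-1/5})$. $\hfill\Box$

\subsection{The number of responses matters}

The next result shows that the bound of Theorem~\ref{main} cannot be made quasi-polynomial in $q$. It also shows that $q$ cannot be replaced by the number of pure actions.

\begin{proposition}\label{lower}
Let $h\geq1$ be an integer, $q=8h(h+1)^2$ and $n=2^h$. There exists a game with $|S|\leq q^C$, a $q^C$-Lipschitz function $G$, and $q$ mixed actions among which every flag has a best response, with the following property. For every $\sigma$ there exists $\tau$ such that
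\[\mathbb E_{\sigma,\tau}[\mathcal R_n]\geq\frac1{8h}.\]
One can require either a) that $|I|=q$ and $G$ is linear in $x$, or b) that $|I|=2$.
\end{proposition}

Indeed, take $\varepsilon=\theta=1/(32h)$ in this game. Then $K$ and $|S|$ are polynomial in $q$, whereas (\ref{uniform}) forces $N>2^h\geq2^{(q/32)^{1/3}}$. The proof uses a random tree whose nodes are coded by almost orthogonal vectors. Such devices appear in lower bounds for swap regret and calibration, see~\cite{DFGSZ,Peng}.

\medskip

\textbf{Proof: } Let $\zeta=1/(16h)$. In this proof, words are written over $\{0,\dots,q\}$ and have length at most $h+1$. By Hoeffding's inequality and a union bound, for some $D=O(h^3\log q)$ there exist vectors $\varphi_v\in\{-1,1\}^D$, one for each word, with $|\langle\varphi_v,\varphi_{v'}\rangle|\leq\zeta D$ whenever $v\neq v'$. Let
\[S=\{1,\dots,h+1\}\times\{1,\dots,D\}\times\{-1,1\}.\]
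For a word $w$ of length $h+1$, let $\nu_w\in\Delta(S)$ be the law of $(k,r,\varphi_{w|k}(r))$, where $(k,r)$ is uniform and $w|k$ is the prefix of length $k$. For a nonempty word $v$, define
\[\ell_v(\nu)=(h+1)\sum_{r=1}^D\varphi_v(r)\big(\nu(|v|,r,1)-\nu(|v|,r,-1)\big).\]
This linear form takes at $\nu_w$ the value $1$ if $v$ is a prefix of $w$, and a value in $[-\zeta,\zeta]$ otherwise. For $1\leq i\leq q$, let $g_i$ be the truncation to $[0,1]$ of
\[\max\Big\{\max_{|v|<h}\min\{\ell_{v0},\ell_{vi}\},\ \max_{|v|=h}\ell_{vi}\Big\}.\]
We set $G(x,\mu)=\sum_{i=1}^q\psi_i(x)g_i(\mu^1)$, where $\mu^1$ is the first component of $\mu$ and the $\psi_i$ are as follows.

In case a), $\psi_i(x)=x[i]$. In case b), identify $\Delta(I)$ with $[0,1]$ and let $M$ be a prime between $200q^3$ and $400q^3$. Choose multiples $x_1,\dots,x_q$ of $1/M$ in $(0,1)$, at mutual distances at least $1/(2q)$, and let $\psi_i(x)=(1-M^2|x-x_i|)^+$. In both cases $G$ has the required properties and $\max_xG(x,\mu)=\max_ig_i(\mu^1)$.

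\medskip

Player~2 draws independent uniform labels $c(v)\in\{1,\dots,q\}$, one for each word $v$. They define a binary tree of depth $h$, rooted at the empty word, in which $v$ has left child $v0$ and right child $vc(v)$. At stage $t\leq n$ he takes the $t$-th leaf $v$ from the left, sets $w_t=vc(v)$, and plays the flag whose components all equal $\nu_{w_t}$.

Let $n_l=|N_n(l)|$, and let $n_l(v)$ count the stages of type $l$ at which $v$ is a prefix of $w_t$. Up to an error $\zeta n_l$, the number $n_l\,g_i(\overline\mu^1_n(l))$ is the largest of
\begin{equation}\label{counts}
\min\{n_l(v0),n_l(vi)\}\ \mbox{ for }|v|<h,\qquad n_l(vi)\ \mbox{ for }|v|=h.
\end{equation}
Go down the tree, always towards the child with the larger count. Either some discarded child has a count at least $n_l/(2h)$, or the final leaf has a count at least $n_l/2$. Therefore
\begin{equation}\label{best}
\max_xG\big(x,\overline\mu_n(l)\big)\geq\frac1{2h}-\zeta.
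\end{equation}

We now bound what Player~1 gets. Let $n'_l(v)=n_l(v0)$ if $|v|<h$ and $n'_l(v)=n_l(v)$ if $|v|=h$, so that $\sum_vn'_l(v)\leq(h+1)n_l$. The term of $v$ in (\ref{counts}) is at most $n'_l(v)\mathbf 1\{i=c(v)\}$. Hence
\begin{equation}\label{own}
n_l\,G\big(\overline\imath_n(l),\overline\mu_n(l)\big)\leq\zeta n_l+\sum_{|v|\leq h}n'_l(v)\,\psi_{c(v)}\big(\overline\imath_n(l)\big).
\end{equation}
We may draw all the randomness before the game starts. In particular, the $r$-th use of type $l$ plays $i_{l,r}$, where the $i_{l,r}$ are independent with law $x(l)$. When everything but $c(v)$ is fixed, $n'_l(v)$ does not depend on $c(v)$: the types it counts are chosen before any signal depends on this label.

In case a), $\psi_i(\overline\imath_n(l))$ is at most $\Psi_l(i)=\sum_{r\leq n}\mathbf 1\{i_{l,r}=i\}/r$, and $\sum_i\Psi_l(i)\leq1+\log n\leq h+1$.

In case b), let $\Psi_l(i)=\mathbf 1\{|x_i-x(l)|<1/(4q)\}$, so that $\sum_i\Psi_l(i)\leq1$. If $n_l<M$, the fraction $\overline\imath_n(l)$ is at distance more than $M^{-2}$ from every $x_i$, because $M$ is prime, and all the $\psi_i$ vanish there. At most $n$ types are used, and the draws of a type are independent of the play before its first use. So, by Hoeffding's inequality, outside an event of probability at most $2n^2e^{-M/(32q^2)}\leq1/(8h)$, every type with $n_l\geq M$ satisfies $|\overline\imath_n(l)-x(l)|\leq1/(8q)$. Outside this event, $\psi_i(\overline\imath_n(l))\leq\Psi_l(i)$ for all $i$ and all used types.

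In both cases $\Psi_l$ does not depend on the labels. Averaging over $c(v)$ gives
\[\mathbb E\big[n'_l(v)\Psi_l(c(v))\big]\leq\frac{h+1}q\,\mathbb E\big[n'_l(v)\big].\]
With (\ref{best}) and (\ref{own}), and since $G\leq1$ on the exceptional event,
\[\mathbb E_{\sigma,\tau}[\mathcal R_n]\geq\frac1{2h}-2\zeta-\frac{(h+1)^2}q-\frac1{8h}=\frac1{8h}.\]
$\hfill\Box$

\section*{Concluding remarks}

Asymptotically, calibration and internal consistency can be derived from one another. In finite time they are far apart, even for evaluations with no convexity in the flag: what costs exponentially many stages is the variety of the responses, not that of the signals.

Our bounds have two limits. First, they count stages and not operations, and the sorter handles very large sets of experts. Second, if $S$ is fixed and the precision goes to zero, the grid bound is polynomial and eventually better than ours. The gain appears as soon as $|S|$ exceeds $q$ times a power of $\log(qK)$. We do not know whether, for a fixed number of responses, a bound polynomial in both $|S|$ and $K$ is possible.

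\begin{thebibliography}{99}

\bibitem{Azuma} K. Azuma, {\em Weighted sums of certain dependent random variables}, T\^ohoku Math. J., vol. 19, pp. 357--367, 1967

\bibitem{Blackwell} D. Blackwell, {\em An analog of the minimax theorem for vector payoffs}, Pacific J. Math., vol. 6, pp. 1--8, 1956

\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, {\em Cambridge University Press}, 2006

\bibitem{DDFG} Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich, {\em From external to swap regret 2.0: an efficient reduction for large action spaces}, Proceedings of STOC, 2024

\bibitem{Barrier} Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg and P. Okoroafor, {\em Breaking the $T^{2/3}$ barrier for sequential calibration}, arXiv:2406.13668, 2024

\bibitem{DFGSZ} C. Daskalakis, G. Farina, N. Golowich, T. Sandholm and B. H. Zhang, {\em A lower bound on swap regret in extensive-form games}, preprint, 2024

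\bibitem{Dawid} A. P. Dawid, {\em The well-calibrated Bayesian}, J. Amer. Statist. Assoc., vol. 77, pp. 605--613, 1982

\bibitem{FGMS} M. Fishelson, N. Golowich, M. Mohri and J. Schneider, {\em High-dimensional calibration from swap regret}, Proceedings of NeurIPS, 2025

\bibitem{FishelsonMohri} M. Fishelson and M. Mohri, {\em High-dimensional online calibration from harmonic weights}, arXiv:2610.07740, 2026

\bibitem{FosterHart} D. P. Foster and S. Hart, {\em Forecast hedging and calibration}, J. Polit. Econ., vol. 129, pp. 3447--3490, 2021

\bibitem{FV97} D. P. Foster and R. V. Vohra, {\em Calibrated learning and correlated equilibrium}, Games Econom. Behav., vol. 21, pp. 40--55, 1997

\bibitem{FV98} D. P. Foster and R. V. Vohra, {\em Asymptotic calibration}, Biometrika, vol. 85, pp. 379--390, 1998

\bibitem{Hoeffding} W. Hoeffding, {\em Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., vol. 58, pp. 13--30, 1963

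\bibitem{KwonPerchet} J. Kwon and V. Perchet, {\em Online learning and Blackwell approachability with partial monitoring: optimal convergence rates}, Proceedings of AISTATS, 2017

\bibitem{Lattimore} T. Lattimore, {\em Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret}, arXiv:2202.10997, 2022

\bibitem{LehrerSolan} E. Lehrer and E. Solan, {\em Learning to play partially-specified equilibrium}, manuscript, 2007

\bibitem{LiptonYoung} R. J. Lipton and N. E. Young, {\em Simple strategies for large zero-sum games with applications to complexity theory}, Proceedings of STOC, 1994

\bibitem{MPS} S. Mannor, V. Perchet and G. Stoltz, {\em Robust approachability and regret minimization in games with partial monitoring}, arXiv:1105.4995, 2011

\bibitem{MannorStoltz} S. Mannor and G. Stoltz, {\em A geometric proof of calibration}, Math. Oper. Res., vol. 35, pp. 721--727, 2010

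\bibitem{NoarovRoth} G. Noarov and A. Roth, {\em The statistical scope of multicalibration}, Proceedings of ICML, 2023

\bibitem{Peng} B. Peng, {\em High dimensional online calibration in polynomial time}, arXiv:2504.09096, 2025

\bibitem{PengRubinstein} B. Peng and A. Rubinstein, {\em Fast swap regret minimization and applications to approximate correlated equilibria}, Proceedings of STOC, 2024

\bibitem{Perchet10} V. Perchet, {\em Calibration and internal no-regret with partial monitoring}, arXiv:1006.1746, 2010; extended abstract in Proceedings of ALT, pp. 68--82, 2009

\bibitem{Perchet11} V. Perchet, {\em Internal regret with partial monitoring: calibration-based optimal algorithms}, J. Mach. Learn. Res., vol. 12, pp. 1893--1921, 2011

\bibitem{QiaoValiant} M. Qiao and G. Valiant, {\em Stronger calibration lower bounds via sidestepping}, Proceedings of STOC, 2021

\bibitem{Rivkin} J. Rivkin, R. N. Deo-Campo Vuong, R. Kleinberg, C. Onyeze, E. Sinanaj and \'E. Tardos, {\em Improved multi-dimensional forecasting for swap regret}, arXiv:2606.29533, 2026

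\bibitem{RothShi} A. Roth and M. Shi, {\em Forecasting for swap regret for all downstream agents}, Proceedings of EC, 2024

\bibitem{Rustichini} A. Rustichini, {\em Minimizing regret: the general case}, Games Econom. Behav., vol. 29, pp. 224--243, 1999

\bibitem{Shapley} L. S. Shapley, {\em Simple games: an outline of the descriptive theory}, Behavioral Sci., vol. 7, pp. 59--66, 1962

\bibitem{Tang} J. Tang, {\em Sharp bounds for high-dimensional online calibration}, arXiv:2612.46695

\end{thebibliography}
\end{document}
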